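# Reaching 1 − 1/e in Budgeted Adaptive Influence Maximization Against Policies with Planned Spending: An Interleaving Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In budgeted adaptive influence maximization (BAIM), seeds have different costs, each cascade is observed before the next seed is chosen, and the budget must hold in every execution. Under the independent cascade model, the optimal ratio $1-1/e$ is attainable, up to sampling error, if either the cost differences or the adaptivity are removed. With both present, the best published ratio is $(1-1/e)/2$. Partial enumeration, the usual route to $1-1/e$ under a budget, does not carry over, since an adaptive policy may choose its important seeds only after many observations.

We give a policy that runs in polynomial time for every fixed $\epsilon>0$, never exceeds the budget, and obtains in expectation a $1-1/e-\epsilon$ fraction of the spread of every adaptive policy with *planned spending*. Such a policy fixes in advance either a list of price caps, or a division of the budget between a bounded number of major seeds and a pool of small ones. Its choice of nodes and their order are fully adaptive, and our algorithm is not told the plan. The class contains all non-adaptive solutions and, under uniform costs, all adaptive policies. The ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Whether it can be reached against policies that also revise their spending remains open.

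## 1 INTRODUCTION

A viral marketing campaign recruits a few users in the hope that their influence spreads widely [10]. Two features make this harder than picking a fixed number of users. Prices differ by orders of magnitude, while the client's budget is firm. Also, recruitment takes time, so later choices can respond to earlier results. Guo et al. [8] combine these features in the BAIM problem and give the algorithm MAPLE, whose ratio approaches $(1-1/e)/2\approx0.316$.

Each feature is well understood alone. Adaptive greedy achieves $1-1/e$ under uniform costs [7]. Without adaptivity, one achieves $1-1/e$ for arbitrary costs by guessing the most valuable members of an optimal set and completing the guess greedily [11, 15]. The natural question is whether the combination must lose more.

The two proofs do not combine. An adaptive policy may first try many cheap users and then hire the celebrity who best covers the communities they missed. There is then no fixed celebrity to guess. If we hire one first, we lose the information on which the choice was based. If we hire one last, our own cheap seeds may already have covered that celebrity's audience.

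We show that this obstacle costs nothing in the ratio. We guess only an amount of money. We then interleave two procedures: a short run of cost-aware greedy, and a nearly optimal adaptive choice of a few seeds. The second may be called once, several times, or never.

Our contributions, all for the independent cascade model, are the following.

- We design SPLICE, which always respects the budget and achieves $1-1/e-\epsilon$ against every adaptive policy with planned spending, in polynomial time for fixed $\epsilon$ (Theorem 3.1). The ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- We give an analysis that needs no guessed seeds. Its main step runs two competing schedules in the same realization. Their union may exceed the budget, but it certifies that one of them can still make progress (Lemmas 4.2 and 4.3).

We do not settle BAIM against unrestricted policies. Against those, we prove only the ratio $(e-1)/(2e-1)-\epsilon\approx0.387$ for SPLICE. The degree of its running time depends on $\epsilon$, so the result concerns approximability, and we report no experiments.

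## 2 PRELIMINARIES

The input is a directed graph $G=(V,E)$ with $n$ nodes, edge probabilities, positive rational costs $c(v)$, and a budget $B$. We assume that some node costs at most $B$.

Table 1: Notation.

| Notation | Meaning |
|---|---|
| $A(\pi)$, $\sigma_{\mathrm{avg}}(\pi)$ | final active set of policy $\pi$, and its expected size |
| $\sigma_A(v)$ | expected spread of $v$ in $G-A$ |
| $P$, $Q$ | major account and minor account |
| $W(A)$, $R(A)$ | bounds on what the two accounts can gain in $G-A$ |
| $\mathsf M$, $\mathsf m$ | one call of Major, one call of Minor |
| $F(S)$ | expected spread of schedule $S$ |

### 2.1 Cascades and Residual Graphs

In the independent cascade (IC) model, a *realization* makes each edge live independently with its given probability. A seed activates all nodes reachable from it along live edges. We use full-adoption feedback [7]: the status of every edge leaving an active node is observed.

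A *policy* selects distinct seeds one at a time, using its observations and private coins. Selecting an active node gains nothing. A policy is *feasible* if it spends at most $B$ in every execution.

Conditioned on the history of any policy, the edges leaving inactive nodes are still independent with their original probabilities. So if the active set is $A$, the rest of the process is an IC process on the residual graph $G-A$. We put $\sigma_A(v)=0$ for $v\in A$.

Let $W_j(A,p)$ be the largest expected spread in $G-A$ of a policy that always uses at most $j$ seeds of total cost at most $p$. Then $W_0=0$ and

$$W_j(A,p)=\max_{v\notin A,\ c(v)\le p}\mathbb E\big[\,|C|+W_{j-1}(A\cup C,\,p-c(v))\,\big],\tag{1}$$

where $C$ is the cascade of $v$ in $G-A$. Throughout, an empty maximum is $0$.

**Lemma 2.1.** *If $A\subseteq A'$, then $\sigma_{A'}(v)\le\sigma_A(v)$ and $W_j(A',p)\le W_j(A,p)$.*

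*Proof.* Every live path of $G-A'$ is a live path of $G-A$, which gives the first claim. For the second, run an optimal policy for $G-A'$ inside $G-A$, and show it only the cascades that its seeds have in $G-A'$. All nodes in those cascades are really active, so this feedback is available. The policy sees the distribution it was designed for, and the real spread is at least the spread it sees. □

### 2.2 BAIM and Planned Spending

BAIM asks for a feasible policy that maximizes $\sigma_{\mathrm{avg}}$. We compare our policy with two classes of feasible policies, and say that their members have *planned spending*.

**Definition 2.2 (Price-list policy).** A policy *follows a price list* if there are fixed numbers $s_1\ge s_2\ge\dots\ge0$ with $\sum_i s_i\le B$ such that, in every execution, its $i$-th most expensive seed costs at most $s_i$.

**Definition 2.3 (Split policy).** A policy is *$(k,\delta)$-split* if there are fixed $P,Q\ge0$ with $P+Q\le B$, and each seed is labelled major or minor when selected, so that in every execution:

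1. there are at most $k$ major seeds, of total cost at most $P$;
2. each minor seed costs at most $\delta Q$, and the minor seeds cost at most $Q$ in total.

Every feasible non-adaptive set follows a price list. So does every feasible adaptive policy when costs are uniform. Neither definition restricts the order of the seeds.

*Example 2.4.* Take $2t$ large communities of equal size, each activated entirely by its own hub. Each hub has a cheap in-neighbor that reaches it with probability $1/2$. For every set of $t$ hubs, there is an expensive node that reaches exactly those hubs with certainty. Expensive nodes share one price, and the budget pays for all cheap nodes and one expensive node. Seeding the cheap nodes first and then choosing the best expensive node covers a $1-O(t^{-1/2})$ fraction of the communities in expectation. This policy follows a price list, although its last seed depends on all earlier cascades.

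The definitions exclude, for instance, a policy that buys cheap nodes until one starts a large cascade and then spends whatever remains on a single costly node.

### 2.3 Existing Solutions

**Cost-aware greedy.** Repeatedly seeding the node of largest $\sigma_A(v)/c(v)$ achieves $1-1/e$ if the last seed may exceed the budget [7, 8]. MAPLE drops that seed, and compensates by choosing at random between greedy and the best single node. This costs a factor of two in its guarantee.

**Partial enumeration.** For non-adaptive problems, the guessed seeds are obtained without loss, and the resulting surplus pays for the dropped seed [11, 15]. This requires the guessed seeds to belong to the benchmark before anything has been observed.

## 3 OUR SOLUTION

Fix $\epsilon\in(0,1/2]$ and set

$$N=\lceil 6/\epsilon\rceil,\qquad \delta=\frac1{N(N+1)},\qquad \beta=1-\frac3N .$$

Let $k\ge N/\delta$ be an integer. The smallest choice is $k=O(\epsilon^{-3})$.

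### 3.1 The SPLICE Framework

A *candidate split* is a pair $(P,Q)$ in which $P\le B$ is the total cost of some set of at most $k$ nodes, possibly empty, and $Q=B-P$. Given a split, put $\tau=Q/(N+1)$, and call a node *minor* if $c(v)\le\delta Q=\tau/N$.

Procedure Minor spends at most $\tau$ on minor nodes. Procedure Major spends at most $P$ on at most $k$ arbitrary nodes. A *schedule* is a word over $\{\mathsf m,\mathsf M\}$. It is executed from left to right, each letter calling its procedure on the current active set. A schedule with $i$ letters $\mathsf m$ and $j$ letters $\mathsf M$ is *admissible* if $i+j\le2N$ and $i\tau+jP\le B$.

Algorithm 1: SPLICE

```
Input: graph G, costs c, budget B, parameters N and k.
1  for each candidate split (P, Q) do
2      for each admissible schedule S do
3          estimate F(S) by running S on simulated realizations;
4  take the split and schedule with the largest estimate;
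5  execute that schedule on the real network;
```

**Theorem 3.1.** *Under the IC model with full-adoption feedback, SPLICE is feasible and runs in time $(nk)^{O(k)}$ times a polynomial in the input length. For every policy $\pi$ that follows a price list or is $(k,\delta)$-split,*

$$\sigma_{\mathrm{avg}}(\mathrm{SPLICE})\ \ge\ (1-1/e-\epsilon)\,\sigma_{\mathrm{avg}}(\pi).$$

The expectation includes the algorithm's own coins. The proof is completed in Section 4.3.

The constant is optimal by the standard reduction from maximum coverage [10]. Use unit costs and probability-one edges from each set to many copies of each of its elements. Every feasible policy then follows a price list, and each run yields a collection of sets. By Feige's theorem [5], a polynomial-time ratio of $1-1/e+\epsilon$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.2 The Two Procedures

For a fixed split, define

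$$\rho(A)=\max_{v\text{ minor}}\frac{\sigma_A(v)}{c(v)},\qquad R(A)=\min\{n,\ Q\rho(A)\},\qquad W(A)=W_k(A,P).$$

By Lemma 2.1, none of these increases when $A$ grows.

Procedure Minor($A$)

```
spent ← 0;
while spent ≤ (1 − 1/N)·τ and some minor node is inactive do
    estimate σ_A(v) for every inactive minor v from fresh samples;
    seed the node v with the largest estimate per unit cost;
    add its cascade to A;  spent ← spent + c(v);
```

Procedure Major($A$)

```
p ← P;
for j = k, k−1, ..., 1 do
    if no inactive node costs at most p then stop;
    estimate the terms of (1) by recursive sampling to depth j;
    seed the node v with the largest estimate;
    add its cascade to A;  p ← p − c(v);
```

Minor is the cost-aware greedy rule of [7, 8]. Major is the sparse sampling method of Kearns, Mansour and Ng [9]. The sample sizes and the proof of the next lemma are in Appendix A.1.

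**Lemma 3.2.** *Let a procedure start from the active set $A$ and end with $A'$.*

*(a) Minor spends at most $\tau$, takes time polynomial in $N$ and the input length, and satisfies*
$$\mathbb E|A'|-|A|\ge\frac1N\Big(\beta\,\mathbb E R(A')-\frac1N\Big).$$

*(b) Major spends at most $P$, takes time $(nk)^{O(k)}$ times a polynomial in the input length, and satisfies $\mathbb E|A'|-|A|\ge\beta W(A)$.*

### 3.3 Bounding the Benchmark

The analysis uses only one property of the benchmark policy.

**Definition 3.3.** A split *supports* a number $Y\ge0$ if every policy $H$, feasible or not, satisfies

$$Y\le\mathbb E\big[\,|A(H)|+R(A(H))+W(A(H))\,\big].\tag{2}$$

**Lemma 3.4.** *Suppose a policy $\pi$ labels each seed, when it is selected, as major, minor or ignored. Suppose the major and minor seeds satisfy the two conditions of Definition 2.3 for a split $(P,Q)$. Let $Y$ be the expected number of nodes first activated by major or minor seeds. Then $(P,Q)$ supports $Y$.*

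*Proof.* Run $H$, and then run $\pi$ from its beginning in the same realization, with independent coins. Condition on the history of $H$ and write $A=A(H)$. A node counted in $Y$ either lies in $A$ or is first activated by the same seed in the combined run. It therefore suffices to bound the gains of the major and minor seeds in that run.

When a minor seed $v$ is selected, the active set contains $A$, so its expected gain is at most $c(v)\rho(A)$. The minor seeds thus gain at most $Q\rho(A)$ in expectation. They also gain at most $n$.

For the major seeds, consider the quantity

$$(\text{gain of the major seeds so far})+W_j(A',p),$$

where $A'$ is the current active set, and $j$ and $p$ are what remains of $k$ and $P$. A minor or ignored seed cannot increase it, by Lemma 2.1. A major seed does not increase it in expectation, by (1). If that seed is already active, it only reduces $j$ and $p$. The quantity starts at $W(A)$, so the major seeds gain at most $W(A)$ in expectation. □

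**Lemma 3.5.** *If $\pi$ follows a price list or is $(k,\delta)$-split, then some candidate split supports $(1-1/N)\sigma_{\mathrm{avg}}(\pi)$.*

For a price list, we ignore a block of consecutive entries that contributes little spread. Every later entry is then small compared with the money that remains. The details are in Appendix A.2.

## 4 INTERLEAVING ANALYSIS

This section proves the following statement, which is the core of the paper.

**Theorem 4.1.** *If a candidate split supports $Y$, then some admissible schedule $S$ for that split has*
$$F(S)\ge(\beta-1/e)\,Y-1/N.$$

### 4.1 Inequalities Between Schedules

Fix the split. For a schedule $S$, define

$$g(S)=\beta Y-\tfrac1N-F(S),\qquad r(S)=\beta\,\mathbb E R(A(S))-\tfrac1N,\qquad w(S)=\beta\,\mathbb E W(A(S)).$$

We call $g(S)$ the *gap* of $S$. Multiplying (2) by $\beta$ gives the first inequality below. The others follow from Lemmas 3.2 and 2.1.

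$$g(S)\le r(S)+w(S),\tag{3}$$
$$g(S)-g(S\mathsf m)\ge r(S\mathsf m)/N,\tag{4}$$
$$g(S\mathsf M)\le g(S)-w(S),\tag{5}$$
$$w(S\mathsf m)\le w(S).\tag{6}$$

These inequalities allow a troublesome situation. Calls of Minor may use up the value of Major, while an early call of Major leaves nothing for Minor. The next lemma limits how far both can happen.

**Lemma 4.2 (Union of two schedules).** *Let $S'$ extend $S$. Put $T_j=S\mathsf M\mathsf m^j$ and $h_j=F(T_j)-F(T_0)$. Then*
$$r(T_j)\ge g(S')-2w(S')-h_j.$$

*Proof.* Let $H$ run $S'$, and then run $T_j$ in the same realization with the same coins for the common prefix $S$. The second run looks only at its own cascades, whose nodes are all active under $H$. So $H$ is a policy, each run has its usual distribution, and $A(H)=A(S')\cup A(T_j)$.

After $S'$, the replayed prefix $S$ activates nothing new. The following call of Major adds at most $k$ seeds of total cost at most $P$. Hence

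$$\mathbb E|A(S')\cup A(T_0)|\le F(S')+\mathbb EW(A(S')).$$

The last $j$ calls add at most $h_j$ further nodes in expectation. By Lemma 2.1, $R(A(H))\le R(A(T_j))$ and $W(A(H))\le W(A(S'))$. Substituting into (2) gives

$$Y\le F(S')+2\,\mathbb EW(A(S'))+h_j+\mathbb ER(A(T_j)).$$

Multiply by $\beta$, subtract $1/N$, and use $F(S')\ge0$ and $h_j\ge0$. □

We next measure schedules on an integer scale. Let

$$L=\begin{cases}N&\text{if }P\ge Q,\\ \max\{1,\lceil NP/Q\rceil\}&\text{if }P<Q,\end{cases}\qquad K=N+L.$$

Thus $1\le L\le N$. A schedule with $i$ letters $\mathsf m$ and $j$ letters $\mathsf M$ has *slack* $K-i-jL$.

If $P<Q$, every schedule of nonnegative slack is admissible. Its length is at most $K\le2N$. For $j=0$, it costs at most

$$K\tau\le(N+1+NP/Q)\,\tau\le Q+P.$$

For $j\ge1$, we use $\tau\le Q/N$ and $P\le LQ/N$ to bound its cost by

$$P+\frac QN\big(i+(j-1)L\big)\le P+Q.$$

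If $P\ge Q$, every schedule of nonnegative slack with $j\le1$ is admissible, since $2N\tau\le2Q\le B$ and $N\tau+P\le B$.

Let $\theta$ be the smallest gap of an admissible schedule. If $\theta\le0$, Theorem 4.1 holds at once, so assume $\theta>0$. We will show that the gap of the empty schedule is at least $\beta e\theta$. To do so, we work backward from the end of the budget.

### 4.2 The End of the Budget

Write $\lambda=N/(N+1)$ and $q=\lambda^L$.

**Lemma 4.3.** *Let $S$ have slack $L+d$, where $0\le d\le L$. Assume that $P<Q$ or that $S$ is empty. Then*

$$\frac{g(S)}\theta\ \ge\ 2-q+\frac dN+q\,\kappa_d,\qquad\text{where }\ \kappa_d=\frac1N\sum_{j=0}^{d-1}(1-\lambda^j).$$

*Proof.* Let $S_i=S\mathsf m^i$, $g_i=g(S_i)$ and $w_i=w(S_i)$. On the integer scale, $S_d$ is the last of these schedules that leaves room for Major. Put $w=w_d$ and $a=g_d-w_d$. By (3) and (4),

$$g_{i-1}-g_i\ge(g_i-w_i)/N.\tag{7}$$

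We examine three kinds of admissible continuation. Each has gap at least $\theta$.

*Major last.* Applying (5) to $S_d\mathsf M$ gives

$$a\ge\theta.\tag{8}$$

*No Major.* For $i>d$, (6) gives $w_i\le w$. Then (7) yields $g_i-w\le\lambda(g_{i-1}-w)$. Therefore

$$\theta\le g_{d+L}\le w+qa.\tag{9}$$

*Major earlier.* Fix $1\le i\le d$. Let $T_j=S_i\mathsf M\mathsf m^j$ and $h_j=F(T_j)-F(T_0)$. Apply Lemma 4.2 to $S_i$ and its extension $S_d$. Together with (4), it gives

$$h_j-h_{j-1}\ge(a-w-h_j)/N.$$

Since $h_0=0$, we obtain $h_j\ge(1-\lambda^j)(a-w)$, whatever the sign of $a-w$. The schedule $T_{d-i}$ is admissible. By (5), its gap is at most $g_i-w_i-h_{d-i}$. Hence

$$g_i-w_i\ge\theta+(1-\lambda^{d-i})(a-w).\tag{10}$$

Now sum (7) over $i=1,\dots,d$, using (10) and $g_d=a+w$. With $\kappa=\kappa_d\in[0,1]$,

$$\begin{aligned}g_0&\ge\theta d/N+(1+\kappa)a+(1-\kappa)w\\&\ge\theta d/N+(1-\kappa)\theta+\big(1+\kappa-q(1-\kappa)\big)a\\&\ge\theta\,(d/N+2-q+q\kappa).\end{aligned}$$

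The second line uses (9). The third uses (8), since the coefficient of $a$ is nonnegative. □

The term $q\kappa_d$ is the contribution of Lemma 4.2. For an even split and large $N$, the bound for the empty schedule would be about $3-1/e<e$ without it. With it, the bound is about $3-1/e+1/e^2>e$.

### 4.3 The Rest of the Budget

We need two elementary estimates, proved in Appendix A.3.

**Lemma 4.4.** *Let $0<y\le1$ and $x=y/(1+y)$. Then*

*(a) $2-e^{-y}+y+e^{-y}(y-1+e^{-y})\ge e^{2x}$;*

*(b) $2-e^{-y}+v\ge(1-x)\,e^{2x+(1-x)v}$ for all $0\le v\le y$.*

**Proof of Theorem 4.1.** Put

$$y=L/N,\qquad x=L/K,\qquad \mu=1+1/K,\qquad \nu=1-2/N.$$

From $e^{-1/N}\le\lambda\le e^{-1/(N+1)}$ we get $e^{-y}\le q\le e^{-y}+1/N$. Summing the geometric series gives

$$\kappa_L=y-(1+1/N)(1-q)\ge y-1+e^{-y}-1/N.$$

For schedules covered by Lemma 4.3, the two parts of Lemma 4.4 now give

$$g(S)/\theta\ \ge\ e^{2x}-2/N\ \ge\ \nu\mu^{2L}\qquad\text{if the slack is }2L,\tag{11}$$

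$$g(S)/\theta\ \ge\ \nu\,\frac NK\,\mu^{u+L}\qquad\text{if the slack is }u\in[L,2L].\tag{12}$$

For (12), take $v=(u-L)/N$. Lemma 4.3 gives $g(S)/\theta\ge2-e^{-y}+v-1/N\ge\nu(2-e^{-y}+v)$, and $2x+(1-x)v=(u+L)/K$.

We claim that the empty schedule has gap at least $\theta\nu\mu^K$. If $P\ge Q$, then $K=2L$ and this is (11).

Suppose $P<Q$. Let $\Gamma(u)$ be the minimum of $g(S)/\theta$ over schedules of slack $u$. By (4), (3) and (5), every schedule satisfies

$$g(S)\ \ge\ g(S\mathsf m)+\frac{g(S\mathsf m)-w(S\mathsf m)}N\ \ge\ g(S\mathsf m)+\frac{g(S\mathsf m\mathsf M)}N.$$

Consequently,

$$\Gamma(u+1)\ge\Gamma(u)+\Gamma(u-L)/N\qquad(2L\le u<K).\tag{13}$$

We prove by induction that $\Gamma(u)\ge\nu\mu^u$ for $2L\le u\le K$. The base case is (11). For the step from $u$ to $u+1$, we first check that

$$\Gamma(u-L)\ge\nu\,(N/K)\,\mu^u.$$

If $u-L\le2L$, this is (12). Otherwise it follows from the induction hypothesis, because $(N/K)\mu^L\le(1-x)e^x\le1$. Then (13) gives $\Gamma(u+1)\ge\nu\mu^u(1+1/K)$, which completes the induction and proves the claim.

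Finally, $\mu^K\ge e(1-1/N)$, so $\nu\mu^K\ge\beta e$. The empty schedule has gap at most $\beta Y$, and hence $\theta\le Y/e$. The admissible schedule attaining $\theta$ has

$$F(S)=\beta Y-1/N-\theta\ge(\beta-1/e)Y-1/N.\qquad\square$$

**Proof of Theorem 3.1.** Feasibility follows from admissibility and Lemma 3.2.

There are at most $(n+1)^k2^{2N+1}$ pairs of a split and a schedule, and every spread lies in $[0,n]$. By Hoeffding's inequality, $\mathrm{poly}(n,k)$ simulations of each pair estimate all their values within $1/(4N)$, except with probability $1/(2nN)$. The selection in Line 4 therefore loses at most $1/N$ in expectation. This also establishes the running time.

We may assume $\sigma_{\mathrm{avg}}(\pi)\ge1$, since otherwise we can replace $\pi$ by a single affordable seed. Lemma 3.5 and Theorem 4.1 give

$$\sigma_{\mathrm{avg}}(\mathrm{SPLICE})\ge\Big(1-\frac1e-\frac3N\Big)\Big(1-\frac1N\Big)\sigma_{\mathrm{avg}}(\pi)-\frac2N\ge\Big(1-\frac1e-\frac6N\Big)\sigma_{\mathrm{avg}}(\pi).\qquad\square$$

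**Unrestricted policies.** SPLICE also has a simple guarantee against an optimal feasible policy. Divide its spread into $Y_1$, gained by seeds of cost at most $\delta B$, and $Y_2$, gained by the others. There are at most $1/\delta\le k$ of the latter seeds.

By Lemma 3.4, the split $(0,B)$ supports $Y_1$. The same lemma, with split $(B,0)$ and $H$ empty, gives $W_k(\emptyset,B)\ge Y_2$. So for the largest candidate $P$, the schedule $\mathsf M$ obtains at least $\beta Y_2$. The spread of SPLICE is therefore at least

$$\max\{(\beta-1/e)Y_1,\ \beta Y_2\}-\frac2N\ \ge\ \Big(\frac{e-1}{2e-1}-\epsilon\Big)(Y_1+Y_2).$$

## 5 RELATED WORKS

Kempe et al. [10] formulate influence maximization. For non-adaptive knapsack constraints, Khuller et al. [11] obtain $1-1/e$ for coverage, and Sviridenko [15] extends this to monotone submodular functions. Feldman et al. [6] reduce the number of guessed items. The "Major last" continuation in Lemma 4.3 is related to their augmentation step and to that of Yaroslavtsev et al. [16], which completes each greedy prefix with the best item that fits.

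Golovin and Krause [7] introduce adaptive submodularity. Running one policy after another in the same realization, as in Lemmas 3.4 and 4.2, is their concatenation argument. The closest work to ours is that of Guo et al. [8]. Hard adaptive budgets are also studied by Yuan and Tang [17], by Parthasarathy [12], and, for non-monotone objectives, by Amanatidis et al. [1]. These works compare against unrestricted policies and obtain smaller constants.

For independent item outcomes and a matroid constraint, a non-adaptive solution already achieves $1-1/e$ of the adaptive optimum [2]. This route is closed for cascades. De Azevedo and Hennebelle [4] show that adaptivity can gain a factor approaching $2.618$ under uniform costs, where every policy follows a price list. Adaptive seeding under knapsack constraints [13] is a different, two-stage problem. Our results do not cover the linear threshold model, which is not adaptive submodular [3].

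Seddighin [14] and Zhang [18] give nearly linear-time algorithms for non-adaptive influence maximization with uniform costs. Our algorithm is far from that efficiency.

## 6 CONCLUSION

Under the IC model, the optimal ratio $1-1/e$ can be approached under a hard budget against every policy with planned spending, however adaptively it chooses its nodes. The plan enters the proof only through inequality (2), which needs one fixed split. An unrestricted policy's split can be correlated with the cascades that the algorithm observes. Handling this correlation, and reducing the running time, are the two questions we leave open.

## A MISSING PROOFS

### A.1 Proof of Lemma 3.2

**Minor.** A seed is added only when at most $(1-1/N)\tau$ has been spent, and it costs at most $\tau/N$. The total is thus at most $\tau$.

For an inactive node $v$, we have $1\le\sigma_A(v)\le n$. By Hoeffding's inequality, $\mathrm{poly}(n,N)$ fresh samples estimate all these values within $1/(2N)$, except with probability $1/(Nn^2)$. When the estimates are accurate, the selected node has at least $1-1/N$ times the best gain per unit cost. There are at most $n$ selections, so all are accurate except with probability $1/(Nn)$.

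Let $Z$ be the sum of the conditional expected gains of the selected seeds. Then $\mathbb EZ=\mathbb E|A'|-|A|$. At termination, either $\rho(A')=0$ or more than $(1-1/N)\tau$ has been spent. Since $\rho$ never increases, accurate selections give

$$Z\ge(1-1/N)^2\,\tau\rho(A')\ge(1-1/N)^3\,\frac{Q\rho(A')}N\ge\frac{\beta R(A')}N.$$

On the exceptional event, $Z\ge0$ and $R(A')\le n$. Taking expectations proves (a).

**Major.** Set $\xi=1/(3k^2N)$. To estimate a term of (1), draw $s$ independent cascades of $v$, estimate $W_{j-1}$ recursively after each, and average.

The recursion contains at most $k(ns)^k$ pairs of a call and a node $v$. For each pair, consider the sample mean of the *true* values $|C|+W_{j-1}(A\cup C,p-c(v))$, which lie in $[0,n]$. It deviates from its expectation by more than $\xi$ with probability at most $2e^{-2s\xi^2/n^2}$. Choose $s=\mathrm{poly}(n,k)$ so that

$$2k(ns)^k e^{-2s\xi^2/n^2}\le\xi/n.$$

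If no such deviation occurs, induction on $j$ shows that all estimates at depth $j$ have error at most $j\xi$. The chosen term of (1) is then within $2k\xi$ of the maximum. Including the exceptional event, it is within $3k\xi$ in expectation.

Summing over at most $k$ selections shows that the expected gain is at least $W(A)-1/N$. Since $W(A)$ is either $0$ or at least $1$, and the gain is nonnegative, (b) follows. The recursion has size $(nk)^{O(k)}$. □

### A.2 Proof of Lemma 3.5

We first find labels and accounts as in Lemma 3.4, with $Y\ge(1-1/N)\sigma_{\mathrm{avg}}(\pi)$. A split policy already has them, with no ignored seeds.

Suppose $\pi$ follows a price list, and pad the list with zeros. When a seed $v$ is selected, assign it the largest unused index $i$ with $s_i\ge c(v)$. Such an index exists. Otherwise, let $t+1$ be the smallest unused index. Each seed assigned to $1,\dots,t$ costs more than $s_{t+1}$, since it would otherwise have taken a larger index. So does $v$. These $t+1$ seeds contradict Definition 2.2.

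Divide the first $N/\delta$ indices into $N$ consecutive blocks of $1/\delta$ indices each. For some block, the seeds assigned to it gain at most $\sigma_{\mathrm{avg}}(\pi)/N$ in expectation. Label them ignored. Label the seeds assigned to earlier indices major, and those assigned to later indices minor.

Let $P$ be the sum of the earlier entries and $Q=B-P$. There are at most $k$ major seeds, of total cost at most $P$. The minor seeds cost at most $Q$ in total. Each costs at most the average entry of the ignored block, which is at most $\delta Q$.

In both cases, replace $P$ by the largest total cost of at most $k$ nodes that does not exceed $P$, and put $Q=B-P$. This is a candidate split. The major seeds still fit, and $Q$ has not decreased. Lemma 3.4 now applies. □

### A.3 Proof of Lemma 4.4

Here $0<x\le1/2$ and $y=x/(1-x)$. We use the identity

$$1+2y=\frac{1+x}{1-x}=\exp\Big(2x+\frac{2x^3}3+\frac{2x^5}5+\cdots\Big).\tag{14}$$

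**Part (a).** The left side equals $1+2y-D$, where $D=(1-e^{-y})(y-1+e^{-y})$.

The function $(2+y)e^{-y}-(2-y)$ vanishes at $0$ and has derivative $1-(1+y)e^{-y}\ge0$. It is therefore nonnegative. Twice this function is the derivative of $y^2-4y+6-(6+2y)e^{-y}$, which also vanishes at $0$. These two facts give

$$1-e^{-y}\le\frac{2y}{2+y},\qquad y-1+e^{-y}\le\frac{3y^2}{6+2y}.$$

Hence

$$D\le\frac{3y^3}{(2+y)(3+y)}=\frac{3x^3}{(1-x)(2-x)(3-2x)}.$$

On the other hand, (14) and $x^2\ge x-1/4$ give

$$1+2y-e^{2x}\ge x^3e^{2x}\Big(\frac23+\frac{2x^2}5\Big)\ge x^3e^{2x}\Big(\frac{17}{30}+\frac{2x}5\Big).$$

It remains to show that

$$e^{2x}\Big(\frac{17}{30}+\frac{2x}5\Big)(1-x)(2-x)(3-2x)\ge3\qquad(0\le x\le1/2).$$

The left side is log-concave, so its minimum is at an endpoint. The endpoint values are $3.4$ and $1.15e>3.12$.

**Part (b).** The left side is linear in $v$ and the right side is convex, so it suffices to check the endpoints.

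At $v=0$, we have $e^{-y}\le1/(1+y)=1-x$. By (14),

$$2-e^{-y}\ge1+x\ge(1-x)e^{2x}.$$

At $v=y$, the right side is $(1-x)e^{3x}$. Its Taylor coefficients of degree at least three are nonpositive, so it is at most $1+2x+3x^2/2$. With $z=1/(1-x)\in[1,2]$, the left side is at least

$$1+2y-\frac{y^2}2=1+2x+x^2\Big(2z-\frac{z^2}2\Big)\ge1+2x+\frac{3x^2}2.\qquad\square$$
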